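\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}

\begin{document}
\begin{center}
{\Large \textbf{A Short Proof of the Asymptotic Theory for a\\[3pt] Special Bilinear Time Series Model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
{\bf Abstract.}
Few estimators for bilinear models have a known limit law under moment conditions on the errors alone. One of them is the GARCH-type maximum likelihood estimator of Ling, Peng and Zhu for the model
$$Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t,$$
which is strongly consistent and asymptotically normal when the i.i.d.\ errors have four moments. We give a short proof of their theorem. An exact identity writes the quasi-log-likelihood ratio as a linear term minus a quadratic form whose mean matrix is positive definite over the whole parameter space. Comparing the maximum with the values at two other points then gives consistency and a linear expansion of the estimator. The linear term is a martingale up to two end terms. No Hessian, fractional moment or near-epoch dependence estimate is needed. The same argument covers the boundary case $b=0$.

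\section{Introduction}
A bilinear time series, in the sense of Granger and Andersen (1978), adds products of observations and errors to an ARMA equation. This paper is about the case
\begin{equation}\label{model}
Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t,
\end{equation}
in which the errors $\varepsilon_t$ are i.i.d., $E\varepsilon_t=0$ and $E\varepsilon_t^2=\sigma^2\in(0,\infty)$. Least squares for models of this kind was studied by Pham and Tran (1981) and Liu (1990). It requires the errors to be reconstructed recursively, and the recursion is hard to control. Grahn (1995) avoided the recursion by fitting conditional moments, at the price of assuming $EY_t^8<\infty$. Ling, Peng and Zhu (2015), hereafter LPZ, put the mean and variance of $Y_t$ given the past up to time $t-2$ into a Gaussian likelihood, adapting an approach used by Francq and Zako\"{\i}an (2004), Ling (2004) and Truquet and Yao (2012). Their main result, Theorem 2 of their paper, states that this GARCH-type maximum likelihood estimator (GMLE) is strongly consistent and asymptotically normal when $E\varepsilon_t^4<\infty$.

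The proof in LPZ, which is the only one known to us, has three parts. First, a fractional moment of $Y_t$ is established, so that the quasi-log-likelihood has a mean, and this mean is shown to have a unique maximum. Second, four first derivatives and ten second derivatives are bounded uniformly in the parameter. Third, since the score is not a martingale difference, the series for $Y_t$ is truncated and the score is shown to be near-epoch dependent. General theorems on extremum estimators and on functions of mixing sequences finish the argument.

Here the first two parts are replaced by one algebraic identity. In suitable coordinates $\delta$, centered at the true value $\theta_0$, the quasi-log-likelihood $L_n$ satisfies
$$\frac2n\{L_n(\theta)-L_n(\theta_0)\}=2\delta^\top\bar s_n-\delta^\top\bar H_n(\delta)\delta,$$
where $\bar s_n$ is the average score at $\theta_0$. The matrix $\bar H_n(\delta)$ is explicit. Although $L_n$ need not be concave, the limit of $\bar H_n(\delta)$ is a weighted Gram matrix, positive definite for \emph{every} admissible $\delta$. Hence the estimation error is eventually at most a constant times $|\bar s_n|$, which gives consistency and the rate together. Completing the square gives the linear expansion. The third part is replaced by a telescoping correction that turns the score into a martingale difference. Beyond elementary probability, we use only the ergodic theorem and the martingale central limit theorem.

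Several ingredients are classical. The telescoping correction is the simplest case of the method of Gordin (1969), long used in econometrics; see Hansen (1982). Locating a maximizer by completing a square goes back at least to Chernoff (1954); see also Pollard (1984, Chapter VII) and Andrews (1999). The stationarity argument is that of Brandt (1986), and the uniform law of large numbers is proved by the usual covering argument, as in Jennrich (1969). Our identity refines the inequality $\ln r+1/r\ge1$, on which identification rests in Ling (2004) and LPZ. The contribution of this paper is the identity and its use over the whole parameter space.

Section 2 states the results, Section 3 concludes, and Section 4 contains the proofs. The estimator is unchanged, so we refer to LPZ for simulations.

\section{Estimation and Asymptotic Results}
We begin by constructing the process. Let $\F_t=\sigma(\varepsilon_s:s\le t)$, suppose that $\gamma=E\ln|\phi+b\varepsilon_1|\in[-\infty,0)$, and put $P_{t,i}=\prod_{j=0}^{i-1}(\phi+b\varepsilon_{t-2j-1})$, with $P_{t,0}=1$. By the strong law, $|P_{t,i}|^{1/i}\to e^\gamma<1$ and $\varepsilon_{t-2i}/i\to0$ almost surely (a.s.). By the root test,
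\begin{equation}\label{series}
Y_t=\sum_{i=0}^\infty P_{t,i}(\mu+\varepsilon_{t-2i})
\end{equation}
converges a.s., and it solves \eqref{model} because $P_{t,i}=(\phi+b\varepsilon_{t-1})P_{t-2,i-1}$. Being a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$, it is strictly stationary and ergodic. Any other strictly stationary solution $Y'_t$ satisfies $Y_t-Y_t'=P_{t,i}(Y_{t-2i}-Y'_{t-2i})$, which tends to zero in probability as $i\to\infty$. This proves Theorem 1 of LPZ.

\begin{theorem}\label{thm1}
If $E\ln|\phi+b\varepsilon_1|<0$, then \eqref{series} is the only strictly stationary solution of \eqref{model}. It is ergodic, and $Y_t$ is $\F_t$-measurable.
\end{theorem}

Write $\theta=(\mu,\phi,\sigma^2,b^2)^\top$, mark true values by the subscript 0, and let $\{Y_t\}$ be the stationary solution at the true values. The GMLE $\hat\theta_n$ is any measurable maximizer, over the parameter space $\Theta$, of
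$$L_n(\theta)=\sum_{t=1}^n\ell_t(\theta),\qquad
\ell_t(\theta)=-\frac12\left[\ln\{\sigma^2(1+b^2Y_{t-2}^2)\}+\frac{(Y_t-\mu-\phi Y_{t-2})^2}{\sigma^2(1+b^2Y_{t-2}^2)}\right].$$
To describe its limit, put $v_t=\sigma_0^2(1+b_0^2Y_{t-2}^2)$ and
$$\eta_t=\frac{Y_t-\mu_0-\phi_0Y_{t-2}}{\sqrt{v_t}},\qquad
a_t=\frac{(1,Y_{t-2},0,0)^\top}{\sqrt{v_t}},\qquad
c_t=\left(0,0,\frac1{\sigma_0^2},\frac{Y_{t-2}^2}{1+b_0^2Y_{t-2}^2}\right)^\top.$$
The score $\partial\ell_t(\theta_0)/\partial\theta$ is
\begin{equation}\label{score}
s_t=\eta_ta_t+\tfrac12(\eta_t^2-1)c_t,
\end{equation}
and the two matrices of LPZ become
$$\Sigma=E\left(a_ta_t^\top+\tfrac12c_tc_t^\top\right),\qquad
\Omega=E\left(s_ts_t^\top+s_ts_{t-1}^\top+s_{t-1}s_t^\top\right).$$
We can now state their main theorem.

\begin{theorem}\label{thm2}
Let $\Theta$ be a compact subset of $\{\theta:\sigma^2\ge\underline\omega,\ b^2\ge\underline\alpha\}$, where $\underline\omega,\underline\alpha>0$, and let $\theta_0$ lie in its interior. If $E\ln|\phi_0+b_0\varepsilon_1|<0$ and $E\varepsilon_1^4<\infty$, then $\Sigma$ is positive definite and, as $n\to\infty$,

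(a) $\hat\theta_n\to\theta_0$ a.s.,

(b) $\sqrt n(\hat\theta_n-\theta_0)\overset{d}{\to}N(0,\Sigma^{-1}\Omega\Sigma^{-1})$.
\end{theorem}

\begin{remark}
LPZ impose the logarithmic condition throughout $\Theta$, but it is needed only at the true value. No density is assumed for the errors. Identification requires $Y_t^2$ to be nonconstant, which LPZ use implicitly and which we prove in Lemma \ref{facts}.
\end{remark}

\begin{remark}
With $\bar s_n=n^{-1}\sum_{t=1}^ns_t$, the proof gives the pathwise expansion
\begin{equation}\label{expansion}
\hat\theta_n-\theta_0=\Sigma^{-1}\bar s_n+o(|\bar s_n|)\quad\text{a.s.}
\end{equation}
Both \eqref{expansion} and part (a) use only $E|s_t|<\infty$, for which a finite error variance is enough. The fourth moment serves only to give a central limit theorem for $\bar s_n$.
\end{remark}

LPZ also consider $b_0=0$, in order to test linearity. The next result is not needed for Theorem \ref{thm2}, but it follows from the same argument. We assume in it that $Y_t^2$ is nonconstant, since otherwise $\Sigma$ is singular and $(\sigma^2,b^2)$ is not identified by $L_n$.

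\begin{theorem}\label{thm3}
Let $\Theta=[-\bar\mu,\bar\mu]\times[-\bar\phi,\bar\phi]\times[\underline\omega,\overline\omega]\times[0,\overline\alpha]$, all five constants being positive. Let $b_0=0$, $|\phi_0|<1$, and let $\mu_0,\phi_0,\sigma_0^2$ be interior to their intervals. If $E\varepsilon_1^4<\infty$ and $Y_t^2$ is not a.s.\ constant, then, as $n\to\infty$,

(a) $\hat\theta_n\to\theta_0$ a.s.,

(b) $\sqrt n(\hat\theta_n-\theta_0)\overset{d}{\to}Z-\min(Z_4,0)\,g$,

\noindent where $Z=(Z_1,\ldots,Z_4)^\top\sim N(0,V)$, $V=\Sigma^{-1}\Omega\Sigma^{-1}$ and $g=(0,0,-\sigma_0^2EY_1^2,1)^\top$.
\end{theorem}

\begin{remark}
Projected normal limits of this kind appear in Andrews (1999), Francq and Zako\"{\i}an (2007) and, for double autoregressions, Jiang, Li and Zhu (2019). The last paper assumes a sixth moment for the unweighted estimator. Dominating the Hessian over $\Theta$ would require that moment here too, because at $b=0$ the second derivative of $\ell_t$ in $b^2$ contains a multiple of $(\phi-\phi_0)^2Y_{t-2}^6$.
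\end{remark}

\begin{remark}
Theorem 3 of LPZ has $(V_{14},\ldots,V_{44})^\top/V_{44}$ in place of $g$, and the two limits can differ when the errors are skewed. For example, let $\mu_0=\phi_0=0$ and $\sigma_0^2=1$. The second and fourth entries of $\Sigma^{-1}s_t$ are then the martingale differences $\varepsilon_t\varepsilon_{t-2}$ and $(\varepsilon_t^2-1)(\varepsilon_{t-2}^2-1)/{\rm Var}(\varepsilon_1^2)$. So $V_{24}=(E\varepsilon_1^3)^2/{\rm Var}(\varepsilon_1^2)$, whereas $g_2=0$. The fourth coordinate of the limit is the same in both statements, so their test of $b=0$ is unaffected.
\end{remark}

\section{Conclusions}
The asymptotic theory of the GMLE rests on two features of model \eqref{model}. The conditional mean and variance are affine in suitable parameters, which gives an exact quadratic representation of the quasi-log-likelihood. The score has conditional mean zero two steps ahead, which makes its partial sums a martingale up to two end terms. No information on how fast the process forgets its past is required.

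\section{Proofs}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Two standard facts about a strictly stationary ergodic sequence of random vectors $\{d_t\}$ are used. If $E|d_1|<\infty$, then $n^{-1}\sum_{t=1}^nd_t\to Ed_1$ a.s.\ (the ergodic theorem). If $E|d_1|^2<\infty$ and $\{d_t\}$ is a martingale difference sequence, then $n^{-1/2}\sum_{t=1}^nd_t\overset{d}{\to}N(0,Ed_1d_1^\top)$ (Billingsley, 1961, with the Cram\'er--Wold device). Each sequence to which we apply them is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$, and so is stationary and ergodic.

We work in the coordinates
$$\delta=\left(\mu-\mu_0,\ \phi-\phi_0,\ \sigma^2-\sigma_0^2,\ \frac{\sigma^2}{\sigma_0^2}(b^2-b_0^2)\right)^\top.$$
The map $\theta\mapsto\delta$ is a homeomorphism between open half-spaces of $\mathbb R^4$, and it sends $\theta_0$ to $0$. Let $\Delta$ be the compact image of $\Theta$ and $\hat\delta_n$ the image of $\hat\theta_n$. Since $b^2-b_0^2=\delta_4-\delta_3\delta_4/\sigma^2$,
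\begin{equation}\label{back}
|\theta-\theta_0-\delta|\le|\delta|^2/\underline\omega\qquad\text{for }\theta\in\Theta.
\end{equation}
In these coordinates the residual and the variance ratio are both affine:
\begin{equation}\label{affine}
\frac{Y_t-\mu-\phi Y_{t-2}}{\sqrt{v_t}}=\eta_t-a_t^\top\delta,\qquad
r_t(\delta):=\frac{\sigma^2(1+b^2Y_{t-2}^2)}{v_t}=1+c_t^\top\delta.
\end{equation}
For $r>0$, substituting $y=1-x+xr$ in $\int_1^r(y-1)y^{-2}\,dy$ gives
\begin{equation}\label{kappa}
\ln r+\frac1r-1=\kappa(r)(r-1)^2,\qquad\text{where}\quad\kappa(r)=\int_0^1\frac{x\,dx}{(1-x+xr)^2}.
\end{equation}
The function $\kappa$ is positive, continuous and decreasing, and $\kappa(1)=1/2$. The first lemma is the identity announced in Section 1.

\begin{lemma}\label{identity}
For every $\theta\in\Theta$, we have $2\{\ell_t(\theta)-\ell_t(\theta_0)\}=2\delta^\top s_t-\delta^\top H_t(\delta)\delta$, where
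$$H_t(\delta)=\frac{a_ta_t^\top+s_tc_t^\top+c_ts_t^\top}{r_t(\delta)}+\kappa(r_t(\delta))\,c_tc_t^\top.$$
\end{lemma}

\begin{proof}
Put $u=a_t^\top\delta$ and $r=r_t(\delta)$. By \eqref{score}, \eqref{affine} and \eqref{kappa},
\begin{align*}
2\{\ell_t(\theta)-\ell_t(\theta_0)\}&=\eta_t^2-\frac{(\eta_t-u)^2}{r}-\ln r\\
&=\frac{2\eta_tu+(\eta_t^2-1)(r-1)}{r}-\frac{u^2}{r}-\left(\ln r+\frac1r-1\right)\\
&=\frac{2\delta^\top s_t}{r}-\frac{(a_t^\top\delta)^2}{r}-\kappa(r)(c_t^\top\delta)^2.
\end{align*}
Now use $1/r=1-c_t^\top\delta/r$ in the first term.
\end{proof}

The next lemma collects what we need to know about the model.

\begin{lemma}\label{facts}
In the setting of Theorem \ref{thm2},

(a) $Y_t^2$ is not a.s.\ constant;

(b) there is a constant $\rho>0$ such that $r_t(\delta)\ge\rho$ for all $\delta\in\Delta$;

(c) $a_t$, $c_t$ and $s_t$ are square integrable, and $E(s_t|\F_{t-2})=0$.
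\end{lemma}

\begin{proof}
(a) Write $Y_t=W+\varepsilon_t$, where $W=\mu_0+(\phi_0+b_0\varepsilon_{t-1})Y_{t-2}$ is independent of $\varepsilon_t$. As $\varepsilon_t$ is nonconstant, so is $Y_t$, and hence $P(Y_{t-2}\ne0)>0$. Since $b_0\neq0$ and $\varepsilon_{t-1}$ is independent of $Y_{t-2}$, the variable $W$ is nonconstant too. Take support points $w<w'$ of $W$ and $e<e'$ of $\varepsilon_t$. Then $w+e<w+e'<w'+e'$ are three support points of $Y_t$, and they cannot all have the same square.

(b) Since $\underline\alpha\le\min(b^2,b_0^2)$, we can take $\rho=\underline\omega\,\underline\alpha/(\sigma_0^2b_0^2)$.

(c) The vectors $a_t$ and $c_t$ are $\F_{t-2}$-measurable, and they are bounded because $b_0\neq0$. From $\eta_t=(\varepsilon_t+b_0Y_{t-2}\varepsilon_{t-1})/\sqrt{v_t}$ we get $E(\eta_t|\F_{t-2})=0$, $E(\eta_t^2|\F_{t-2})=1$ and, by the Cauchy--Schwarz inequality, $\eta_t^2\le(\varepsilon_t^2+\varepsilon_{t-1}^2)/\sigma_0^2$. Thus $E\eta_t^4<\infty$, and the claims about $s_t$ follow from \eqref{score}.
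\end{proof}

Put $\bar H_n(\delta)=n^{-1}\sum_{t=1}^nH_t(\delta)$ and $H(\delta)=EH_t(\delta)$.

\begin{lemma}\label{matrix}
In the setting of Theorem \ref{thm2},

(a) $H$ is continuous on $\Delta$, and $\sup_{\delta\in\Delta}\|\bar H_n(\delta)-H(\delta)\|\to0$ a.s.;

(b) $H(\delta)$ is positive definite for every $\delta\in\Delta$, and $H(0)=\Sigma$.
\end{lemma}

\begin{proof}
(a) By Lemma \ref{facts}(b) and (c), $\sup_\Delta\|H_t\|$ is at most the integrable variable
$$\rho^{-1}(|a_t|^2+2|s_t||c_t|)+\kappa(\rho)|c_t|^2.$$
Let $m_t(h)=\sup\{\|H_t(\delta)-H_t(\delta')\|:\delta,\delta'\in\Delta,\ |\delta-\delta'|\le h\}$. Since $H_t$ is continuous on the compact set $\Delta$, dominated convergence gives $Em_1(h)\to0$ as $h\to0$. In particular, $H$ is continuous. For a finite $h$-net $N$ of $\Delta$, the ergodic theorem gives
$$\sup_\Delta\|\bar H_n-H\|\le\max_N\|\bar H_n-H\|+\frac1n\sum_{t=1}^nm_t(h)+Em_1(h)\to2Em_1(h)\quad\text{a.s.}$$
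Let $h\to0$ along a sequence.

(b) The terms of $H_t(\delta)$ that contain $s_t$ have conditional mean zero given $\F_{t-2}$. Hence, for $x\in\mathbb R^4$,
$$x^\top H(\delta)x=E\left[\frac{(a_t^\top x)^2}{r_t(\delta)}+\kappa(r_t(\delta))(c_t^\top x)^2\right].$$
At $\delta=0$ this equals $x^\top\Sigma x$. For any $\delta$ it is nonnegative, and it vanishes only if $a_t^\top x=c_t^\top x=0$ a.s. This forces $x=0$, because neither $Y_{t-2}$ nor $Y_{t-2}^2/(1+b_0^2Y_{t-2}^2)$ is a.s.\ constant, by Lemma \ref{facts}(a).
\end{proof}

\begin{lemma}\label{clt}
In the setting of Theorem \ref{thm2}, $\sqrt n\,\bar s_n\overset{d}{\to}N(0,\Omega)$.
\end{lemma}

\begin{proof}
Following Gordin (1969), put $p_t=E(s_{t+1}|\F_t)$ and $d_t=s_t-p_{t-1}+p_t$. Then $d_t$ is $\F_t$-measurable and, by Lemma \ref{facts}(c), it is square integrable with $E(d_t|\F_{t-1})=E(s_{t+1}|\F_{t-1})=0$. Moreover,
$$\sqrt n\,\bar s_n=\frac1{\sqrt n}\sum_{t=1}^nd_t+\frac{p_0-p_n}{\sqrt n},$$
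and the last term tends to zero in $L^2$. So $\sqrt n\,\bar s_n\overset{d}{\to}N(0,Ed_1d_1^\top)$, and $Ed_1d_1^\top=\lim_n{\rm Var}(\sqrt n\,\bar s_n)$. This limit is $\Omega$, since Lemma \ref{facts}(c) gives $Es_ts_{t-k}^\top=0$ for $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{identity}, $\hat\delta_n$ maximizes over $\Delta$ the function
$$Q_n(\delta)=2\delta^\top\bar s_n-\delta^\top\bar H_n(\delta)\delta.$$
Fix a sample path on which $\bar s_n\to0$ and $\bar H_n\to H$ uniformly. Almost every path qualifies.

(a) We compare $\hat\delta_n$ with $0$. By Lemma \ref{matrix} and compactness, there is a $\lambda>0$ such that, for all large $n$ and all $\delta\in\Delta$, the eigenvalues of $\bar H_n(\delta)$ are at least $\lambda$. Then $0=Q_n(0)\le Q_n(\hat\delta_n)\le2|\hat\delta_n||\bar s_n|-\lambda|\hat\delta_n|^2$, so
\begin{equation}\label{rate}
|\hat\delta_n|\le2|\bar s_n|/\lambda\to0.
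\end{equation}
By \eqref{back}, $\hat\theta_n\to\theta_0$.

(b) We compare $\hat\delta_n$ with $z_n=\Sigma^{-1}\bar s_n$. Write $|x|_\Sigma^2=x^\top\Sigma x$. For any sequence $\delta_n\in\Delta$ with $\delta_n=O(|\bar s_n|)$, Lemma \ref{matrix} gives $\bar H_n(\delta_n)\to\Sigma$, and therefore
\begin{equation}\label{square}
Q_n(\delta_n)=|z_n|_\Sigma^2-|\delta_n-z_n|_\Sigma^2+o(|\bar s_n|^2).
\end{equation}
This applies to $\hat\delta_n$ by \eqref{rate}. It also applies to $z_n$, which lies in $\Delta$ for large $n$ because $0$ is an interior point. Thus $Q_n(\hat\delta_n)\ge Q_n(z_n)$ yields $|\hat\delta_n-z_n|_\Sigma^2=o(|\bar s_n|^2)$. Together with \eqref{back} and \eqref{rate}, this proves \eqref{expansion}. By Lemma \ref{clt}, $\sqrt n\,|\bar s_n|=O_p(1)$, so
$$\sqrt n(\hat\theta_n-\theta_0)=\Sigma^{-1}\sqrt n\,\bar s_n+o_p(1)\overset{d}{\to}N(0,\Sigma^{-1}\Omega\Sigma^{-1}).$$

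Finally, the result is the same if $Y_{-1}$ and $Y_0$ are replaced in $L_n$ by arbitrary starting values. Lemma \ref{identity} is purely algebraic and remains true. Only the terms $t=1,2$ change, so $\bar s_n$ and $\bar H_n$ change by $O(1/n)$ a.s., uniformly on $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We first check the conclusions of Lemma \ref{facts}. Part (a) is assumed, and (b) holds with $\rho=\underline\omega/\sigma_0^2$. The series $Y_t=\sum_{i\ge0}\phi_0^i(\mu_0+\varepsilon_{t-2i})$ converges in $L^4$, so $a_t$ and $c_t$ are square integrable. As $\eta_t=\varepsilon_t/\sigma_0$ is independent of $\F_{t-1}$, (c) follows from \eqref{score}. Consequently Lemmas \ref{matrix} and \ref{clt}, \eqref{rate} and \eqref{square} hold with the same proofs. This gives part (a) of the theorem.

The set $\Delta$ lies in the half-space $K=\{\delta:\delta_4\ge0\}$ and coincides with it near $0$. Since $a_t^\top g=0$ and $c_t^\top g=Y_{t-2}^2-EY_1^2$, we have $\Sigma g=\frac12{\rm Var}(Y_1^2)(0,0,0,1)^\top$. So $g$ is $\Sigma$-orthogonal to the boundary of $K$, and the projection onto $K$ in the norm $|\cdot|_\Sigma$ is $\pi(x)=x-\min(x_4,0)g$. For large $n$ we have $\pi(z_n)\in\Delta$, and hence $Q_n(\hat\delta_n)\ge Q_n(\pi(z_n))$. The projection inequality for a convex set, followed by \eqref{square}, gives
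$$|\hat\delta_n-\pi(z_n)|_\Sigma^2\le|\hat\delta_n-z_n|_\Sigma^2-|\pi(z_n)-z_n|_\Sigma^2\le o(|\bar s_n|^2)\quad\text{a.s.}$$
By \eqref{back}, \eqref{rate} and Lemma \ref{clt}, $\sqrt n(\hat\theta_n-\theta_0)=\pi(\sqrt n\,z_n)+o_p(1)\overset{d}{\to}\pi(Z)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12, 788--792.
\item Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Advances in Applied Probability} 18, 211--220.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
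\item Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\item Francq, C. and Zako\"{\i}an, J.-M. (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. \emph{Stochastic Processes and their Applications} 117, 1265--1284.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady} 10, 1174--1176.
\item Grahn, T. (1995). A conditional least squares approach to bilinear time series estimation. \emph{Journal of Time Series Analysis} 16, 509--529.
\item Granger, C. W. J. and Andersen, A. P. (1978). \emph{An Introduction to Bilinear Time Series Models}. Vandenhoeck and Ruprecht, G\"ottingen.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
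\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics} 40, 633--643.
\item Jiang, F., Li, D. and Zhu, K. (2019). Non-standard inference for augmented double autoregressive models with null volatility coefficients. arXiv:1905.01798.
\item Ling, S. (2004). Estimation and testing stationarity for double-autoregressive models. \emph{Journal of the Royal Statistical Society B} 66, 63--78.
\item Ling, S., Peng, L. and Zhu, F. (2015). Inference for a special bilinear time-series model. \emph{Journal of Time Series Analysis} 36, 61--66. Theorem numbers and descriptions of proofs refer to arXiv:1405.3029.
\item Liu, J. (1990). Estimation for some bilinear time series. \emph{Stochastic Models} 6, 649--665.
\item Pham, T. D. and Tran, L. T. (1981). On the first-order bilinear time series model. \emph{Journal of Applied Probability} 18, 617--627.
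\item Pollard, D. (1984). \emph{Convergence of Stochastic Processes}. Springer, New York.
\item Truquet, L. and Yao, J. (2012). On the quasi-likelihood estimation for random coefficient autoregressions. \emph{Statistics} 46, 505--521.
\end{list}}

\end{document}
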